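# The Price of Merging Demonstrations and Rollouts in Direct Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much demonstrations can help one step of classification-based policy iteration, with two actions, a finite policy space and a common distribution for demonstrated and rollout states. Suppose that at most $e^{D(r)}$ policies lie within distance $r$ of the expert, and that the best policy lies within distance $\tau$. With $N$ rollout states, enough demonstrations and a tuned weight, merging the two datasets gives excess loss $O(\min\{\tau,\sqrt{\tau D^*(\tau)/N}\})$, where $D^*$ is the concave envelope of $D$ up to a factor of two. Our main result is a lower bound that matches this rate up to a universal constant. It covers every learner that accesses the policy space through $T$ cost-sensitive classification problems, provided that $\log T$ is below $D(\tau/2)$ by a logarithmic factor. It holds with zero approximation error if each state is rolled out once, and with nonzero approximation error even if action values are exact. An explicit constraint replaces $D^*(\tau)$ by $D(2\tau)$, which can be superpolynomially smaller. When the approximation error is zero, repeated rollouts do the same with a single classification problem, up to logarithms.

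## 1 Introduction

We ask how far expert demonstrations can reduce the number of rollouts needed for policy improvement. Direct policy iteration (DPI) [Lazaric et al., 2010] turns each improvement step into a cost-sensitive classification problem. Chemali and Lazaric [2015] add demonstrations to the same training set with a weight $\alpha$. The appeal of their algorithm, DPID, is that it needs nothing beyond the classifier that DPI already uses. They contrast it with methods that impose the expert data as explicit constraints on value functions [Kim et al., 2013; Piot et al., 2014] and require harder optimization.

Their analysis does not say whether this convenience has a statistical cost. Their bound on the reinforcement learning (RL) loss of one iteration depends on the complexity of the whole policy space, and it is smallest at $\alpha=0$. If the expert is good, one would hope to pay only for the policies that resemble it. We determine, up to constants, how much of this saving a reduction to classification can deliver in the worst case.

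**Related work.** Weighted minimization over two datasets is analyzed by Ben-David et al. [2010]. Hanneke and Kpotufe [2024] show that plain pooling can be suboptimal in transfer learning and use confidence sets instead. For convex problems, a suitable weight can emulate a constraint [Deng and Kpotufe, 2025]. For general classes, repeated calls to a classifier solve constrained problems over the *convex hull* of the class [Agarwal et al., 2018]. These results leave open whether some adaptive use of a classifier can pay only for the policies near the expert. Our upper bounds rely on standard localization [Bartlett et al., 2005].

Lower bounds for learners with an optimization oracle are known in online learning [Hazan and Koren, 2016; Block et al., 2022]. The closest proofs to ours are those of Dughmi and Pour [2026], for semi-supervised learning, and Okoroafor [2026], for multicalibration. Both plant hypotheses that the oracle is unlikely ever to return, and the latter masks them with a code. We follow this template. The difficulty here is that the large masking family must lie much farther from the expert than the planted policy. We combine it with a small family close to the expert, and this combination produces the concave envelope in the rate.

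In this paper, we define a class of learners that contains DPID with any rule for adapting $\alpha$ (Sect. 3). We sharpen the guarantee of DPID, prove a matching lower bound, and give two ways around it (Sect. 4). An example shows that even unlimited demonstrations may leave the rate of DPI unchanged for these learners, while an explicit constraint makes the dependence on the complexity polylogarithmic (Sect. 5).

## 2 Preliminaries

We consider one policy improvement step in a discounted Markov decision process (MDP) with two actions and a deterministic expert $\xi$. Rollout states and demonstrated states have the same distribution $\rho$. For the analysis we label the expert's action $0$ and the other action $1$ in every state. The expert loss of a policy $\pi$ is then its distance to the expert,
$$e(\pi)=\int\pi(x)\,\rho(dx).$$

A *rollout* at $x$ simulates each action once and then follows the current policy. It yields the difference $Y$ between the returns of actions $1$ and $0$. Rollouts are not truncated, and rewards are scaled so that $|Y|\le1$. With $a(x)=\mathbb E[Y\mid x]$, the gain and the RL loss of $\pi$ are
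$$G(\pi)=\int a\,\pi\,d\rho,\qquad \mathcal L^{RL}(\pi)=\int\max\{a,0\}\,d\rho-G(\pi).$$
These formulas also apply to randomized policies, for which $\pi(x)\in[0,1]$.

Let $\Pi$ be a finite space of deterministic policies. Its *approximation error* is $\min_{\Pi}\mathcal L^{RL}$, and the *excess loss* of a policy is
$$\mathcal E(\pi)=\mathcal L^{RL}(\pi)-\min_{\Pi}\mathcal L^{RL}=\max_{\Pi}G-G(\pi).$$

**Definition 1.** *A profile is a nondecreasing function $D:(0,1]\to[1,\infty)$ that takes a constant value $h$ on $[1/8,1]$. For $0<\tau\le1/8$, the class $\mathcal P(D,\tau)$ contains all problems (an MDP, a current policy, $\xi$, $\rho$ and $\Pi$) such that*

1. *for every $r\in(0,1]$, at most $\exp(D(r))$ policies of $\Pi$ have $e(\pi)\le r$;*
2. *some maximizer $\pi^\circ$ of $G$ over $\Pi$ has $e(\pi^\circ)\le\tau$.*

*The envelope of $D$ is*
$$D^*(\tau)=\tau\sup_{\tau\le r\le1}\frac{D(r)}{r}.$$

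Thus $\log|\Pi|\le h$ and $D(\tau)\le D^*(\tau)\le h$. The least concave majorant of $D$ lies between $D^*$ and $2D^*$. Indeed, a nonnegative concave function $\varphi$ satisfies $\varphi(\tau)\ge\tau\varphi(r)/r$ for $r\ge\tau$, and $D(r)\le D^*(\tau)(1+r/\tau)$ for all $r$.

## 3 Classification-based Learners with Demonstrations

Given $N$ independent rollout samples $(x_i,Y_i)$ and $N_E$ independent demonstrated states $x'_i$, let
$$\widehat G(\pi)=\frac1N\sum_{i=1}^NY_i\,\pi(x_i),\qquad \widehat e(\pi)=\frac1{N_E}\sum_{i=1}^{N_E}\pi(x'_i).$$
The empirical RL loss is a constant minus $\widehat G$, so DPID returns
$$\widehat\pi\in\arg\max_{\pi\in\Pi}\ \widehat G(\pi)-\alpha\,\widehat e(\pi).\tag{1}$$
The counterpart with an explicit constraint is
$$\widehat\pi\in\arg\max\big\{\widehat G(\pi):\ \pi\in\Pi,\ \widehat e(\pi)\le5\tau/4\big\}.\tag{2}$$
Problem (1) is one cost-sensitive classification problem. We allow a learner to solve many of them.

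**Definition 2.** *A classifier for $\Pi$ maps each finitely supported real weight function $w$ on states to a maximizer of $\sum_xw(x)\pi(x)$ over $\Pi$. A $T$-call learner is a possibly randomized algorithm whose only access to $\Pi$ is at most $T$ calls to a classifier. It may choose the weights adaptively, interleave calls with rollouts, and output any randomized policy, inside or outside $\Pi$.*

This covers any schedule for $\alpha$, state-dependent weights, relabeling, Lagrangian methods for (2), and mixtures of the returned policies.

We also analyze Algorithm 1, a one-call learner that spends its budget on repeated rollouts. Keeping only states whose best action is statistically certain is an idea of Lagoudakis and Parr [2003].

> **Algorithm 1** Merging with certified labels
>
> 1. **Input:** rollout budget $N\ge2$, demonstrations, confidence $\delta$.
> 2. Set $J=\lceil\log_2N\rceil$ and $L=\log(2N/\delta)$.
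> 3. **For** $j=1,\dots,J$:
>    - Set $M_j=\lceil8\cdot4^jL\rceil$ and draw $N_j=\lfloor N/(JM_j)\rfloor$ states from $\rho$.
>    - Average $M_j$ rollouts at each of these states.
>    - Keep each state whose average has magnitude at least $2^{-j-1}$, labeled with the action that looks better.
> 4. Give cost $2$ to each kept label and cost $1/N_E$ to each demonstration.
> 5. **Return** the output of the classifier on the merged set.

## 4 Finite Sample Analysis

Fix a profile $D$, a radius $\tau\le1/8$ and $\delta\in(0,1)$. Our upper bounds assume that
$$N_E\ge100\,b/\tau,\qquad\text{where } b=2D^*(\tau)+\log(4/\delta).\tag{3}$$
We begin with DPID. All proofs are in Appendix A.

**Theorem 1.** *Assume (3). Let $\omega=\sqrt{b/(\tau N)}$ and $\alpha=4(\omega+\omega^2)$. On every problem in $\mathcal P(D,\tau)$, with probability at least $1-2\delta$, rule (1) satisfies*
$$\mathcal E(\widehat\pi)\le18\min\Big\{\tau,\sqrt{\tau b/N}\Big\}.$$

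**Remark (the bound).** Up to logarithms, Theorem 1 of Chemali and Lazaric [2015] bounds the same quantity by a multiple of $\sqrt{V/N}+\alpha\sqrt{V/N_E}+\alpha\tau$, where $V\le h/\log2$ is the VC dimension of $\Pi$. When $V$ is of order $h$, Theorem 1 reduces the complexity from $h$ to $\tau D^*(\tau)$. Distant policies still count, however. Those at distance $r$ contribute their log-cardinality discounted by $\tau/r$.

This discount might look like an artifact of using one linear penalty. The next lemma explains why other weights do no better. For $w\in\mathbb R^n$ and $A\subseteq[n]$, write $w(A)=\sum_{x\in A}w_x$. Norms are Euclidean.

**Lemma 1.** *Let $0<p\le u\le1/4$, $\lambda=p/u$, $\ell\ge1$ and $k=\lceil32\ell\rceil$. Suppose that $d$ and the integer $n\ge10$ satisfy*
$$512\,\ell\le\lambda d,\qquad12k\log(1/u)\le d,\qquad288n^2\le e^{d/4},\qquad un\ge4d.\tag{4}$$
*Let $\mathcal N$ be the family of subsets of $[n]$ of size at most $k$. There is a family $\mathcal F$ of at most $e^d/2$ subsets, each of size at least $un/2$, with the following property.*

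*Let $S$ contain each $x$ independently with probability $q_x\in[p/2,3p/2]$, where $\|q-p\mathbf 1\|^2\le\lambda pd/128$. Then, for every fixed $w\in\mathbb R^n$,*
$$\mathbb P\Big[w(S)>\max_{A\in\mathcal N\cup\mathcal F}w(A)\Big]\le e^{-\ell}.$$

We read a set as the states on which a policy departs from the expert. Whatever weights a partly informed learner chooses, a near policy in $\mathcal N$ or a far policy in $\mathcal F$ is very likely to score at least as well as $S$. This gives our main result.

**Theorem 2.** *Fix any discount factor $\gamma\in(0,1)$, and let $N,T\ge1$ satisfy*
$$D(\tau/2)\ge2^{12}\log(hN/\tau)\log(8T).\tag{5}$$
*Consider a $T$-call learner that knows $\xi$ and $\rho$ exactly and obtains its RL data in one of two ways:*

*(a) one rollout at each of $N$ states, which are either drawn independently from $\rho$, or distinct and chosen adaptively;*

*(b) any number of rollouts, or the exact action values, at each of $N$ adaptively chosen states.*

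*Then there are a problem in $\mathcal P(D,\tau)$ and a classifier for it on which, with probability at least $2/3$,*
$$\mathcal E(\widehat\pi)\ge\frac1{1500}\min\Big\{\tau,\sqrt{\tau D^*(\tau)/N}\Big\}.$$
*In case (a), the problem has zero approximation error.*

**Remark (optimality of DPID).** Under (3) and (5), Theorems 1 and 2 determine the minimax rate of these learners at constant confidence, up to a universal constant. One call with one weight attains it.

**Remark (several iterations).** In the MDPs of Theorem 2, action values do not depend on the current policy, and $\mathcal L^{RL}(\pi)=\|V^*-V^\pi\|_{1,\rho}$. The lower bound therefore applies to the performance loss of a whole run, with $N$ and $T$ counted over all iterations. Chemali and Lazaric [2015] propose adapting $\alpha$ across iterations. Within the scope of Theorem 2, no such rule goes below this bound.

The next two results show that the envelope is due to the way the learner works. The first uses the explicit constraint.

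**Theorem 3.** *Assume (3), and let $t=D(2\tau)+\log(2/\delta)$. On every problem in $\mathcal P(D,\tau)$, with probability at least $1-2\delta$, rule (2) satisfies*
$$\mathcal E(\widehat\pi)\le7\min\Big\{\tau,\sqrt{\tau t/N}\Big\},$$
*and can be computed with at most $2(N+N_E)\exp(D(2\tau))$ calls to a classifier.*

**Remark (number of calls).** A restriction of the form (5) is thus necessary. The two thresholds on $\log T$ differ by logarithmic terms and by a factor of four in the radius at which $D$ is evaluated.

**Theorem 4.** *Assume (3), and let $t=D(2\tau)+\log(J/\delta)$. On every problem in $\mathcal P(D,\tau)$ with zero approximation error, Algorithm 1 uses at most $N$ rollouts and one call. With probability at least $1-3\delta$, it satisfies*
$$\mathcal E(\widehat\pi)\le43\sqrt{\tau\,t\,JL/N}.$$

**Remark (rollout allocation).** For a fixed budget, the analysis of DPI favors many states with one rollout each [Lazaric et al., 2010]. Theorems 2(a) and 4 show that this allocation can be far from optimal once demonstrations are available. Certified labels can be enforced exactly, which leaves the classifier free to minimize the distance to the expert. Theorem 2(b) shows that the assumption on the approximation error cannot be dropped from Theorem 4.

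## 5 An Example

If $D$ is concave, then $D^*=D$ and the guarantee for merging is as good as that for the constraint, up to constants. They separate when most policies are unrelated to the expert.

Take $\tau=1/32$, a large $h$, and
$$D(r)=2^{15}\log^3h\quad(r<1/8),\qquad D(r)=h\quad(r\ge1/8).$$
Then $D^*(\tau)\ge h/4$, while $D(2\tau)=O(\log^3h)$. Condition (5) holds for all $N\le h^2$ and $T\le h^{\log h}$. For $2\le N\le h^2$ and constant confidence, we obtain the following worst-case rates. The first follows from Hoeffding's inequality and a union bound.

| Learner | Demonstrations | Excess loss |
|---|---|---|
| DPI | none | $O(\sqrt{h/N})$ |
| Any $h^{\log h}$-call learner with data as in Theorem 2 | unlimited | $\Omega(\min\{1,\sqrt{h/N}\})$ |
| Explicit constraint (2) | $O(h)$ | $O(\sqrt{\log^3h/N})$ |
| Algorithm 1, with zero approximation error | $O(h)$ | $O(\sqrt{\log^5h/N})$ |

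To reach a small constant loss, the explicit constraint needs $O(\log^3h)$ rollout states. The learners in the second row need $\Omega(h)$, which is what DPI needs without an expert.

## 6 Conclusion

We showed that, under (3) and (5), a tuned DPID is minimax optimal up to constants among the classification-based learners of Theorem 2. Its rate depends on the concave envelope of the complexity around the expert, which can be far larger than the complexity itself. An explicit constraint avoids the envelope, and so do repeated rollouts when the approximation error is zero.

The lower bound concerns black-box access to the policy space, so methods tailored to a particular space may do better. The instances for case (b) have a large approximation error. The best rate with repeated rollouts and a small positive approximation error remains open, as does the case of different distributions for demonstrations and rollouts.

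## A Proofs

We start with two technical lemmas. Write $\bar e(\pi)=\max\{e(\pi),\tau\}$. We use Bernstein's inequality in the following form. If $|Z|\le1$ and $\mathbb EZ^2\le\sigma^2$, the average of $m$ independent copies of $Z$ is within
$$\sqrt{2\sigma^2t/m}+4t/(3m)\tag{6}$$
of its mean with probability at least $1-2e^{-t}$.

**Lemma 2.** *Consider a problem in $\mathcal P(D,\tau)$, and let $\omega=\sqrt{b/(\tau N)}$. With probability at least $1-\delta$,*
$$|\widehat G(\pi)-G(\pi)|\le2(\omega+\omega^2)\,\bar e(\pi)\quad\text{for all }\pi\in\Pi.\tag{7}$$
*Under (3), with probability at least $1-\delta$,*
$$\widehat e(\pi^\circ)\le5\tau/4,\qquad\widehat e(\pi)\ge3e(\pi)/4\quad\text{for all }\pi\in\Pi\text{ with }e(\pi)>\tau.\tag{8}$$
*On the event (8), every $\pi\in\Pi$ with $\widehat e(\pi)\le5\tau/4$ has $e(\pi)\le2\tau$.*

*Proof.* List $\Pi$ as $\pi_1,\pi_2,\dots$ in order of increasing distance to the expert. Then
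$$\log j\le D(\bar e(\pi_j))\le D^*(\tau)\,\bar e(\pi_j)/\tau,$$
so $t_j=\log(4j^2/\delta)$ is at most $b\,\bar e(\pi_j)/\tau$. Apply (6) to $Z=Y\pi_j(x)$ with $\sigma^2=\bar e(\pi_j)$ and $t=t_j$. Since $\sum_j2e^{-t_j}\le\delta$, this proves (7).

The same argument applies to $Z=\pi_j(x)$ with $N_E$ samples. By (3), the corresponding $\omega$ is at most $1/10$, so $|\widehat e-e|\le\bar e/4$ on $\Pi$. This gives (8) and the last claim. ∎

The second lemma is a variant of the fact that random $0/1$ polytopes contain large balls [Dyer et al., 1992; Giannopoulos and Hartzoulaki, 2002]. We prove the form that we need.

**Lemma 3.** *Under the hypotheses of Lemma 1, there is a family $\mathcal F$ of at most $e^d/2$ sets, each of size at least $un/2$, such that the convex hull of their indicator vectors contains every vector $v^B$ of the following form. Take $v\in[0,1]^n$ with $\|v-u\mathbf 1\|^2\le ud/32$ and $B\in\mathcal N$, and replace the coordinates of $v$ in $B$ by $1$.*

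*Proof.* Let $P$ be the law of a set that contains each element independently with probability $u$. Fix $v$, $B$ and $w\in\mathbb R^n$. We first bound from below the $P$-probability of
$$\mathcal H=\{A\subseteq[n]:\ w(A)\ge\langle w,v^B\rangle\}.$$

Round each $v_x$ to a multiple $\tilde v_x$ of $1/n$, upward if $w_x\ge0$ and downward otherwise. Then $\langle w,\tilde v^B\rangle\ge\langle w,v^B\rangle$. Since (4) implies $1/n\le ud/32$,
$$\|\tilde v-u\mathbf 1\|^2\le ud/16+2/n\le ud/8.$$

Let $\nu$ be the product law with mean $\tilde v^B$, and let $Z=w(A)-\langle w,\tilde v^B\rangle$ for $A\sim\nu$. We claim that $\nu(\mathcal H)\ge1/(12n)$. This is clear if $Z=0$ almost surely, so suppose otherwise. Every nonconstant coordinate has variance $\sigma_x^2\ge1/(2n)$ and fourth central moment at most $\sigma_x^2\le2n\sigma_x^4$. Hence
$$\mathbb EZ^4\le(2n+3)(\mathbb EZ^2)^2\le3n(\mathbb EZ^2)^2.$$
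Because $Z$ is centered, $\mathbb E|Z|=2\,\mathbb EZ_+$. The Hölder and Cauchy–Schwarz inequalities give
$$(\mathbb EZ^2)^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4\le4\,\mathbb EZ^2\cdot\nu(Z>0)\cdot\mathbb EZ^4,$$
which proves the claim.

Next we change measure. Using $u\le1/4$ and (4),
$$\mathbb E_P\Big(\frac{d\nu}{dP}\Big)^2=u^{-|B|}\prod_{x\notin B}\Big(1+\frac{(\tilde v_x-u)^2}{u(1-u)}\Big)\le e^{d/12+d/6}=e^{d/4}.$$
By Cauchy–Schwarz and (4),
$$P(\mathcal H)\ge\nu(\mathcal H)^2e^{-d/4}\ge\frac{e^{-d/4}}{144n^2}\ge2e^{-d/2}.$$
Call a set *large* if its size is at least $un/2$. By the Chernoff bound, the other sets have total probability at most $e^{-un/8}\le e^{-d/2}$. So the large sets in $\mathcal H$ have probability at least $e^{-d/2}$.

Halfspaces in $\mathbb R^n$ have VC dimension $n+1$. By Sauer's lemma, at most $(2^n+1)^{n+1}\le e^{n^2}$ distinct families $\mathcal H$ arise as $v$, $B$ and $w$ vary. Draw $\lceil2n^2e^{d/2}\rceil$ independent sets from $P$ and keep the large ones. The probability that they miss some $\mathcal H$ is at most $e^{n^2-2n^2}<1$.

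Let $\mathcal F$ be an outcome that misses none. Its size is at most $3n^2e^{d/2}\le e^d/2$. For all $v$, $B$ and $w$, it satisfies $\max_{A\in\mathcal F}w(A)\ge\langle w,v^B\rangle$. No hyperplane therefore separates $v^B$ strictly from the convex hull of $\mathcal F$, so $v^B$ belongs to that hull. ∎

**Proof of Lemma 1.** Take $\mathcal F$ from Lemma 3. Suppose that the event $E=\{w(S)>\max_{\mathcal N\cup\mathcal F}w\}$ has probability greater than $e^{-\ell}$, and let $y_x=\mathbb P[x\in S\mid E]$. Then $\langle w,y\rangle>\max_{\mathcal N\cup\mathcal F}w$. We obtain a contradiction by showing that $y$ lies in the convex hull of $\mathcal N\cup\mathcal F$.

Conditioning on $E$ changes the law of $S$ by relative entropy $\log(1/\mathbb P[E])\le\ell$. Relative entropy with respect to a product law is at least the sum of the relative entropies of the marginals. Thus
$$\sum_x\mathrm{kl}(y_x\|q_x)\le\ell,$$
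where $\mathrm{kl}$ is the Bernoulli relative entropy. Its second derivative in the first argument is $1/(y(1-y))\ge1/y$, so
$$\mathrm{kl}(y\|q)\ge\frac{(y-q)^2}{2\max\{y,q\}}.\tag{9}$$

Split $y$ by setting
$$y'_x=\min\{y_x,2p\},\qquad s_x=\frac{(y_x-2p)_+}{1-2p},\qquad\text{so that}\quad y_x=s_x+(1-s_x)y'_x.$$

*The part $s$ is a mixture of near sets.* If $s_x>0$, then $q_x\le3y_x/4$, and (9) gives $s_x\le y_x\le32\,\mathrm{kl}(y_x\|q_x)$. Hence $s\in[0,1]^n$ and $\sum_xs_x\le k$. The vertices of this polytope are the indicators of sets in $\mathcal N$. We can therefore write $s=\sum_{B\in\mathcal N}\theta_B\mathbf 1_B$ for a probability vector $\theta$.

*The part $y'$ rescales into the ball of Lemma 3.* Each $y'_x$ lies between $q_x$ and $y_x$, and $\max\{y'_x,q_x\}\le2p$. So (9) gives
$$(y'_x-q_x)^2\le4p\,\mathrm{kl}(y'_x\|q_x)\le4p\,\mathrm{kl}(y_x\|q_x).$$
By (4) and the assumption on $q$,
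$$\|y'-p\mathbf 1\|^2\le8p\ell+2\|q-p\mathbf 1\|^2\le\lambda pd/32.$$
The vector $v=y'/\lambda$ thus lies in $[0,2u]^n$ and satisfies $\|v-u\mathbf 1\|^2\le ud/32$.

Finally, checking each coordinate shows that
$$y=\sum_{B\in\mathcal N}\theta_B\big[(1-\lambda)\mathbf 1_B+\lambda v^B\big].$$
By Lemma 3, this vector lies in the convex hull of $\mathcal N\cup\mathcal F$. ∎

**Proof of Theorem 1.** Work on the events (7) and (8). The deviation in (7) is $\alpha\,\bar e(\pi)/2$. Comparing $\widehat\pi$ with $\pi^\circ$ in (1) gives
$$0\le\mathcal E(\widehat\pi)\le\frac\alpha2\big(\tau+\bar e(\widehat\pi)\big)+\alpha\Big(\frac{5\tau}4-\widehat e(\widehat\pi)\Big).$$
If $e(\widehat\pi)\le\tau$, the right side is at most $9\alpha\tau/4$. Otherwise it is at most $\alpha(7\tau-e(\widehat\pi))/4$ by (8). In both cases, $\mathcal E(\widehat\pi)\le9\alpha\tau/4$ and $e(\widehat\pi)\le7\tau$.

For $\omega\le1$ we have $\alpha\le8\omega$, so $\mathcal E(\widehat\pi)\le18\omega\tau$. For $\omega>1$ we use $\mathcal E(\widehat\pi)\le e(\pi^\circ)+e(\widehat\pi)\le8\tau$. ∎

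**Proof of Theorem 2.**

*Parameters.* Since $D$ is constant on $[1/8,1]$, there is $r\in[\tau,1/8]$ with $\tau D(r)/r\ge D^*(\tau)/2$. Set
$$d=D(r),\qquad p=\tau/4,\qquad u=2r,\qquad\lambda=p/u,\qquad\ell=\log(8T),\qquad k=\lceil32\ell\rceil,$$
$$g=\frac1{64}\min\Big\{1,\sqrt{d/(rN)}\Big\},\qquad n=\big\lceil2^{25}(hN/\tau)^2\big\rceil.$$
Let $\Lambda=\log(hN/\tau)\ge\log8$. Then $k\le33\ell$, $\log(1/u)\le\Lambda$ and $\log(n+1)\le11\Lambda$. By (5),
$$h\ge d\ge D(\tau/2)\ge2^{12}\Lambda\ell,\qquad\lambda d=\frac{\tau d}{8r}\ge\frac{D^*(\tau)}{16}\ge512\,\ell.$$
These inequalities imply (4). Together with the choice of $g$, they also give
$$|\mathcal N|+1\le(n+1)^k+1\le\tfrac12\exp(D(\tau/2)),\qquad pg^2N\le\frac{\lambda d}{2048},\qquad pg\ge\frac{\tau}{256\sqrt N}.\tag{10}$$
Fix the family $\mathcal F$ of Lemma 1.

*A random problem.* The distribution $\rho$ puts mass $\tau/2$ on a state $z$ and spreads the rest uniformly on $[n]$. These states give no reward. There are also three absorbing states, with rewards $0$ and $\pm(1-\gamma)/\gamma$ per step, so that moving to them yields return $0$ or $\pm1$. Both actions at $z$, and the expert's action on $[n]$, lead to return $0$. The other action at $x\in[n]$ leads to return $\pm1$.

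Let $S$ contain each $x\in[n]$ independently with probability $p$. Given $S$, draw independent signs $Y_x$ with mean $g$ on $S$ and mean $-g$ outside $S$.

- In case (a), the transition at $x$ is random, with $a(x)=g$ on $S$ and $a(x)=-g$ elsewhere. The sign $Y_x$ is the outcome of the first rollout at $x$.
- In case (b), the transition is deterministic, with $a(x)=Y_x$.

For $A\subseteq[n]$, let $\pi_A$ depart from the expert exactly on $A\cup\{z\}$, and set
$$\Pi=\{\pi_A:\ A\in\mathcal N\cup\mathcal F\cup\{S\}\}.$$
In case (a), $\pi_S$ is greedy, so the approximation error is zero. Fix a classifier $O_0$ for the policies indexed by $\mathcal N\cup\mathcal F$. The classifier $O$ for $\Pi$ answers as $O_0$ does, unless $\pi_S$ scores strictly higher, in which case it returns $\pi_S$. All policies agree outside $[n]$, so only the weights on $[n]$ matter.

With independent sampling in case (a), we regard the sampled states as part of the learner's internal randomness. A state of $[n]$ repeats with probability at most $N^2/n\le2^{-25}$. We stop the learner just before such a repeat and account for this event at the end. In both cases, the RL data then consist of $Y_x$ for at most $N$ states.

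*The classifier hides $S$.* Run the learner with $O_0$ in place of $O$. Condition on its internal randomness and on its history before some call. The weights $w$ of that call are then fixed.

The answers of $O_0$ carry no information about $S$. The memberships in $S$ therefore remain independent, even if the states were chosen adaptively. Their probabilities are $q_x=p$ at unobserved states, and
$$q_x=\frac{p(1+gY_x)}{p(1+gY_x)+(1-p)(1-gY_x)}$$
at observed states. Thus $|q_x-p|\le2pg/(1-g)\le4pg\le p/2$. By (10),
$$\|q-p\mathbf 1\|^2\le16p^2g^2N\le\lambda pd/128.$$
Lemma 1 shows that $O(w)\ne O_0(w)$ with conditional probability at most $1/(8T)$. By a union bound, the runs with $O$ and $O_0$ coincide except with probability $1/8$.

*The output has little gain.* Let $\widehat\pi$ be the output of the run with $O_0$. The pairs $(\mathbf 1_S(x),a(x))$ are independent across $x$. In both cases,
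$$\mathbb E[a(x)]=-g(1-2p)\le0,\qquad\mathbb E[\mathbf 1_S(x)a(x)]=pg.$$
Given the final history and the internal randomness, the pairs at unobserved states keep this law. Consider the inequalities
$$|S|\le2pn,\qquad\sum_{x\in S}a(x)\ge\frac{3pgn}4,$$
$$\sum_{x\in A}a(x)\le\frac{pgn}8\quad(A\in\mathcal F),\qquad\sum_{x\in[n]}\widehat\pi(x)a(x)\le N+\frac{pgn}8.$$
By Hoeffding's inequality and (10), each fails with probability at most $\exp(-np^2g^2/128)\le e^{-4h}$. All of them hold except with probability $(e^h/2+3)e^{-4h}\le1/8$.

*On this event the problem lies in $\mathcal P(D,\tau)$.* No policy is at distance less than $\tau/2$ from the expert. The policies indexed by $\mathcal F$ are at distance at least $\tau/2+(1-\tau/2)r\ge r$. By (10), at most $\exp(D(\tau/2))$ policies are closer than $r$, and $|\Pi|\le\exp(D(r))$. This proves the first condition of Definition 1.

The policies indexed by $\mathcal N\cup\{S\}$ are within distance $\tau$, since $k$ and $|S|$ are at most $\tau n/2$. Every other policy has smaller gain than $\pi_S$. This proves the second condition.

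*The loss.* On the same event, since $N\le pgn/8$,
$$\mathcal E(\widehat\pi)\ge G(\pi_S)-G(\widehat\pi)\ge\Big(1-\frac\tau2\Big)\frac{pg}2\ge\frac{\tau g}{16}\ge\frac1{1500}\min\Big\{\tau,\sqrt{\tau D^*(\tau)/N}\Big\}.$$
The last step uses $d/r\ge D^*(\tau)/(2\tau)$.

Hence, with probability at least $3/4-2^{-25}>2/3$, the problem lies in $\mathcal P(D,\tau)$ and the original learner, run with $O$, incurs this loss. By averaging, some fixed problem in $\mathcal P(D,\tau)$ has the stated property. ∎

**Proof of Theorem 3.** On the event (8), $\pi^\circ$ is feasible for (2), and every feasible policy lies within distance $2\tau$. There are at most $\exp(D(2\tau))$ policies within that distance. Apply (6) to each of them with $\sigma^2=2\tau$. Except with a further probability $\delta$,
$$\mathcal E(\widehat\pi)\le4\sqrt{\tau t/N}+8t/(3N).$$
This is at most $7\sqrt{\tau t/N}$ when $t\le\tau N$. Otherwise we use $\mathcal E(\widehat\pi)\le e(\pi^\circ)+e(\widehat\pi)\le3\tau$.

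To compute $\widehat\pi$, order the $N+N_E$ sampled states. Call a sequence of actions on an initial segment *feasible* if some feasible policy takes these actions. One call decides this. Give cost $2$ to each prescribed action and cost $1/N_E$ to each demonstration. If any policy takes the prescribed actions, the classifier returns such a policy with the least value of $\widehat e$.

Starting from the empty sequence, test both extensions of every feasible sequence. There are at most $\exp(D(2\tau))$ feasible sequences of each length. So $2(N+N_E)\exp(D(2\tau))$ calls produce a representative of every feasible behavior on the sample, and we return the one with the largest $\widehat G$. ∎

**Proof of Theorem 4.** The algorithm uses $\sum_jN_jM_j\le N$ rollouts. By Hoeffding's inequality, an average at level $j$ has error at least $2^{-j-1}$ with probability at most $2e^{-L}=\delta/N$. With probability at least $1-\delta$, no average has such an error. Then every kept label is the unique greedy action at its state, and every level-$j$ state with $|a(x)|\ge2^{-j}$ is kept.

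The approximation error is zero, so $\pi^\circ$ almost surely agrees with all kept labels. Violating one costs $2$, which exceeds any expert loss. Hence $\widehat\pi$ also agrees with them, and $\widehat e(\widehat\pi)\le\widehat e(\pi^\circ)$. On the event (8), it follows that $e(\widehat\pi)\le2\tau$ and $\rho(\widehat\pi\ne\pi^\circ)\le3\tau$.

Let $\varepsilon_j(\pi)=\rho(\pi\ne\pi^\circ,\ |a|\ge2^{-j})$. The level-$j$ sample misses this set with probability at most $\exp(-N_j\varepsilon_j(\pi))$. Take a union bound over the levels and over the policies within distance $2\tau$. Except with a further probability $\delta$, we have $N_j\varepsilon_j(\widehat\pi)\le t$ for all $j$. Since $t\ge1$ and $M_j\le9\cdot4^jL$,
$$\varepsilon_j(\widehat\pi)\le\frac{2t}{N_j+1}\le\beta4^j,\qquad\text{where }\beta=\frac{18\,tJL}N.$$

For every $i\in\{0,\dots,J\}$, splitting the states according to the size of $|a|$ gives
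$$\mathcal E(\widehat\pi)=\int_{\widehat\pi\ne\pi^\circ}|a|\,d\rho\le\sum_{j=1}^i2^{1-j}\varepsilon_j(\widehat\pi)+3\tau2^{-i}\le4\beta2^i+3\tau2^{-i}.$$
If $\beta\le\tau$, choose $i$ with $2^i\le\sqrt{\tau/\beta}<2^{i+1}$. This index is at most $J$, and the bound is at most $10\sqrt{\beta\tau}$. If $\beta>\tau$, then $\mathcal E(\widehat\pi)\le3\tau\le10\sqrt{\beta\tau}$. The result follows from $10\sqrt{18}<43$. ∎
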